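\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
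\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Perfect estimation of common change points in short panels
with strong factors and unknown serial dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of locating common mean changes in $d$ panels of fixed
length $n$ as $d\to\infty$. Torgovitski (2015) obtained \emph{perfect
estimation}, that is, consistency for every location and every noise level, when
there is one change, the factor loadings vanish, and a known variance function
satisfies a monotonicity condition.

We allow $P\ge1$ changes, $q$ strong common factors having a joint density, and
stationary noise whose autocovariances are unknown and may differ between
panels. For $n\ge 2P+2$ we prove that perfect estimation is possible if and only
if
\[
 \binom{n-q}{2}\ \ge\ n+\binom{P+1}{2}.
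\]
The bound is attained by a minimum distance estimate that knows neither $P$ nor
$q$. If the noise covariance is known up to scale, the exact condition becomes
$n\ge q+P+2$. For independent noise panels and known $P$, the changes may vanish
at every rate at which they could be located without factors and with known
covariance.

\paragraph{Keywords:} Panel data, Change point estimation, Common factors,
Serial dependence, Toeplitz matrices, Ledermann bound
\end{abstract}

\section{Introduction}

This paper determines how much cross-sectional dependence is compatible with the
exact estimation of common change points in short panels. The length $n$ of the
panels stays fixed and only their number $d$ grows. Averaging over panels then
removes the idiosyncratic fluctuations. It removes neither the bias caused by
serial correlation nor the effect of shocks that are shared by all panels.

Consistency in this framework was studied by \citet{Bai} for least squares and by
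\citet{BV} for the group fused LASSO. \citet{T} calls an estimate
\emph{perfect} if it is consistent for all locations and all noise to change
ratios, and analyses this property for weighted CUSUM and denoising estimates.
His main result (Theorems 2.9, 2.11 and 2.12 there) concerns one change, factor
loadings whose mean square tends to zero, and a positive symmetric function
$V(i)$, the normalized standard deviation of the centered partial sums of the
noise. Only weights proportional to $1/V(i)$ can be perfect. With these weights
the limiting criterion always has its unique maximum at the change point if and
only if $V(i)/i$ is strictly decreasing. The function $V$ must be common to all
panels, and it must be known or estimated under additional assumptions on the
means.

Several of these restrictions have been addressed since. \citet{HHRW} admit a
common factor, under a condition which rules out loadings and changes that are
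both of fixed size. \citet{PPM} treat short nonstationary panels that are weakly
dependent on each other. The closest work in setting is \citet{W}, who estimates
a common mean break consistently for fixed $n$ in the presence of common
factors. \citet{KNW} date breaks in panel regressions, also for fixed $n$, and
recover the factors from averages of observed regressors. For $n\to\infty$,
tests under strong factors are due to \citet{HLRZ}, and corrections of the
squared CUSUM for serial dependence to \citet{LXZL} and \citet{WZLF}.
\citet{RPR} give sharp results for sparse changes in independent Gaussian noise.
We know of no earlier necessary and sufficient condition for perfect estimation
under strong factors.

We give such a condition, and it refers to all estimates rather than to one
family. There may be several changes, and the autocovariances may be unknown,
heterogeneous and nonzero at every lag. No monotonicity is needed. The loadings
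are deterministic, may average to zero, and may be correlated with the changes.
Theorem \ref{thm:upper} shows that a minimum distance estimate finds all change
points and the number of factors whenever an explicit inequality holds.
Theorem \ref{thm:lower} shows that otherwise no estimate is perfect. For one
change and $n=100$, for example, perfect estimation is possible with $85$ strong
factors and impossible with $86$. In contrast, one strong factor suffices to
make the CUSUM estimate inconsistent for every fixed weighting scheme.

The inequality is a parameter count of the kind that \citet{L} introduced for
factor analysis with diagonal noise covariance. In that model the count was
justified by \citet{S} and \citet{BtB}; see \citet{DSS} for the algebraic
viewpoint. We borrow from this literature the use of generic parameters,
tangent spaces and vanishing polynomials. A count alone proves nothing, because
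parameters may be redundant and distinct models may coincide. The new ingredient
is Proposition \ref{prop:maxrank}, a maximal rank theorem for Toeplitz matrices
enlarged by a principal block and by one arbitrary matrix.

\subsection{Basic setup}

For $i=1,\dots,n$ and $k=1,\dots,d$ the observations are
\begin{equation}\label{eq:model}
 Y_{i,k}=\mu_k+\sum_{j=1}^P\Delta_{j,k}\mathbf 1\{i>u_j\}
 +\lambda_k^Tf_i+\gamma_k\zeta_i+\varepsilon_{i,k}.
\end{equation}
The target is the set $U=\{u_1<\dots<u_P\}\subseteq\{1,\dots,n-1\}$. Its
elements may be adjacent and may lie at the boundary. The levels $\mu_k$, the
changes $\Delta_k=(\Delta_{1,k},\dots,\Delta_{P,k})^T$ and the loadings
$\lambda_k\in\R^q$, $\gamma_k\in\R$ are deterministic and may depend on $d$. The
levels are unrestricted. The noise $\varepsilon_{i,k}$ is centered. The
\emph{strong factors} $f_i\in\R^q$ and the \emph{weak factor} $\zeta_i$ are
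random and do not depend on $d$. For $q=0$ this is the model of \citet{T}.

\subsection{Notation}

Put $m=n-1$. We write $Y_{\bullet,k}\in\R^n$ for the $k$-th panel,
$F=(f_1,\dots,f_n)^T$, and $D$ for the $m\times n$ matrix with
$(Dy)_i=y_{i+1}-y_i$. The unit vectors of $\R^m$ are $e_1,\dots,e_m$, and
$\chi_u=(\mathbf 1\{i>u\})_{i\le n}$, so that $D\chi_u=e_u$.

The space $\Sy$ of real symmetric $m\times m$ matrices carries the Frobenius
norm. Its subspace $\cT$ of Toeplitz matrices $(t_{|i-j|})$ has dimension $m$.
For $W\subseteq\{1,\dots,m\}$, let $\Sy_W$ consist of the matrices in $\Sy$ that
vanish outside $W\times W$. Let $\Sy_W^+$ be the subset on which this block is
positive definite. We set $\binom a2=0$ for integers $a<2$.

\medskip
Section \ref{sec:seg} defines the estimates, states the results and compares
them with weighted CUSUM. Section \ref{sec:ex} contains examples and Section
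\ref{sec:concl} a summary. The proofs are collected in Section \ref{sec:proofs}.

\section{Segmentation under strong common factors}\label{sec:seg}

\subsection{Minimum distance estimates}

As is customary for covariance structures in short panels, we remove the levels
by differencing and fit the second moments. Let
\[
 Z_k=DY_{\bullet,k},\qquad \hat A=\frac1d\sum_{k=1}^dZ_kZ_k^T .
\]
Knowledge about the noise is expressed by a linear space $\cC\subseteq\Sy$ of
dimension $\kappa$. We treat two cases together.
\begin{itemize}
\item[(S)] \emph{Unknown stationary dependence:} $\cC=\cT$ and $\kappa=n-1$.
\item[(K)] \emph{Covariance known up to scale:} $\cC=\R\Omega$ and $\kappa=1$.
Here $\Omega=D\Sigma_0D^T$ for a given positive definite $n\times n$ matrix
$\Sigma_0$, which need not be Toeplitz.
\end{itemize}
For a candidate set $W$ of change points and a candidate number $r\ge0$ of
factors, put
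\[
 \cL_W=\cC+\Sy_W,\qquad
 \cM(W,r)=\{X+GG^T: X\in\cL_W,\ G\in\R^{m\times r}\},
\]
and $\delta(W,r)=\dist(\hat A,\cM(W,r))$. A pair $(p,r)$ of nonnegative integers
is \emph{admissible} if
\begin{equation}\label{eq:adm}
 \binom{n-r}{2}>\kappa+\binom{p+1}{2}.
\end{equation}

Choose a threshold $\tau_d>0$ and consider all $(W,r)$ such that $(|W|,r)$ is
admissible and $\delta(W,r)\le\tau_d$. Minimize first $r$ and then $|W|$, and
call the result $(\hat U,\hat q)$. If there is no such pair, take
$(\emptyset,0)$. When $P$ is known we also use
\[
 \tilde U(r)\in\argmin_{|W|=P}\delta(W,r),
\]
which involves no threshold. Ties are broken by a fixed rule.

\subsection{Theoretical analysis}

Let $\theta_k=(\Delta_k^T,\lambda_k^T)^T$ and
$M_d=d^{-1}\sum_k\theta_k\theta_k^T$.

\begin{assumption}\label{ass:noise}
The matrices $C_d=d^{-1}\sum_k\Cov(D\varepsilon_{\bullet,k})$ are bounded and
belong to $\cC$. For some positive sequence $\rho_d\to0$ and all $i,j\le n$,
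\begin{equation}\label{eq:rate}
 \Var\Big(\frac1d\sum_{k=1}^d\varepsilon_{i,k}\varepsilon_{j,k}\Big)
 +\mathbb E\Big\|\frac1d\sum_{k=1}^d\theta_k\varepsilon_{i,k}\Big\|^2
 +\frac1d\sum_{k=1}^d\gamma_k^2=O(\rho_d^2).
\end{equation}
\end{assumption}

\begin{assumption}\label{ass:factors}
The matrices $M_d$ are bounded. If $q\ge1$, then $F$ has a Lebesgue density on
$\R^{n\times q}$, and the smallest eigenvalue of
$\Lambda_d=d^{-1}\sum_k\lambda_k\lambda_k^T$ has a positive lower limit.
\end{assumption}

In case (S), $C_d\in\cC$ holds as soon as each noise panel is weakly stationary,
with its own variance and autocorrelations. For $P=1$ and $q=0$, condition
\eqref{eq:rate} follows from the hypotheses of \citet[Theorem 2.9]{T}. Given
bounded $M_d$, it holds with $\rho_d=d^{-1/2}$ for independent noise panels with
bounded fourth moments and $\sum_k\gamma_k^2=O(1)$. The factors need not be
stationary, integrable or independent of the noise.

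We measure the changes by the part that the loadings do not explain:
\begin{equation}\label{eq:b}
 b_d=\min_{1\le j\le P}\ \min_{\beta\in\R^q}\
 \frac1d\sum_{k=1}^d(\Delta_{j,k}-\beta^T\lambda_k)^2,
\end{equation}
with $b_d=\infty$ if $P=0$. For $P=1$ and $q=0$ this is the mean squared change.

\paragraph{Perfect estimation and the exact number of factors}
A sequence of estimates is \emph{perfect} for $(P,q)$ if it equals $U$ with
probability tending to one in every model \eqref{eq:model} with these values of
$P$ and $q$ that satisfies Assumptions \ref{ass:noise} and \ref{ass:factors} and
$\liminf b_d>0$.

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{ass:noise} and \ref{ass:factors} hold, let $n\ge2P+2$, and
let $(P,q)$ be admissible. Suppose that $\tau_d\to0$ and
$\tau_d/\rho_d\to\infty$. Then, as $d\to\infty$:
\begin{enumerate}
\item $\Prob(\hat q=q)\to1$.
\item If $b_d/\tau_d\to\infty$, then $\Prob(\hat U=U)\to1$.
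\item If $b_d/\rho_d\to\infty$, then $\Prob(\tilde U(q)=U)\to1$ and
$\Prob(\tilde U(\hat q)=U)\to1$.
\end{enumerate}
\end{theorem}

Neither the autocovariances nor the changes have to be in general position.
Epidemic changes, where $\Delta_{2,k}=-\Delta_{1,k}$, are included. The next
theorem shows that admissibility cannot be weakened.

\begin{theorem}\label{thm:lower}
Let $P\ge1$ and $n\ge2P+2$, and suppose that $(P,q)$ is not admissible. Then no
sequence of estimates is perfect for $(P,q)$, even if it uses $P$ and $q$. This
remains true if one considers only models with $\gamma_k=0$, i.i.d.\ Gaussian
noise panels, and standard Gaussian factors independent of the noise.
\end{theorem}

Inserting $\kappa=n-1$ and $\kappa=1$ in \eqref{eq:adm} gives the following
characterization.

\begin{corollary}\label{cor:iff}
Let $P\ge1$ and $n\ge2P+2$. Perfect estimation is possible if and only if
\[
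 \binom{n-q}2\ge n+\binom{P+1}2\quad\text{in case (S)},\qquad
 n\ge q+P+2\quad\text{in case (K)}.
\]
\end{corollary}

\begin{remark}
The minimum over $\beta$ in \eqref{eq:b} cannot be omitted. Let $P=1$ and
$\Delta_k=\beta^T\lambda_k$ for a fixed $\beta$, and let $F$ be standard Gaussian
and independent of the other random terms. The data then depend on $u$ only
through $F+\chi_u\beta^T$. The laws of this matrix for different $u$ are
equivalent and do not depend on $d$, so $u$ cannot be estimated consistently.
Some condition on the law of $F$ is also needed, since a factor path equal to
$\chi_v$ is the same as a change at $v$.
\end{remark}

\paragraph{Vanishing changes}
For $\rho_d=d^{-1/2}$, part 3 of Theorem \ref{thm:upper} requires
$\sqrt d\,b_d\to\infty$. For $P=1$ and $q=0$ this is the signal condition of
\citet{Bai}. A standard mixture argument shows that it is necessary.

\begin{proposition}\label{prop:rate}
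Let $P\ge1$, $q\ge0$, $n\ge2P+2$ and $a>0$. Let $\gamma_k=0$, and let the noise
panels be i.i.d.\ $N(0,\Sigma)$ for a known positive definite $\Sigma$. No
sequence of estimates is consistent in all such models that satisfy Assumption
\ref{ass:factors} and $\sqrt d\,b_d\to a$.
\end{proposition}

Thus, in the admissible range, neither the factors nor the unknown dependence
affect the rate at which $b_d$ may vanish.

\subsection{Relation to weighted CUSUM}

Let $P=1$ and $u=u_1$. For fixed positive weights $w$, the weighted CUSUM
estimate maximizes $w^2(i)\,t_0(i)$ over $i\le m$, where
\[
 t_0(i)=\frac1{nd}\sum_{k=1}^d
 \Big(\sum_{j=1}^i(Y_{j,k}-\bar Y_k)\Big)^2
\]
and $\bar Y_k$ is the mean of the $k$-th panel.

\begin{remark}
Let Assumptions \ref{ass:noise} and \ref{ass:factors} hold with $q\ge1$,
convergent $M_d$ and an everywhere positive density of $F$. There is a basis
$a_1,\dots,a_m$ of $\R^m$ with $t_0(i)=a_i^T\hat Aa_i$. By \eqref{eq:expansion}
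below, $t_0(i)$ equals $\|G^Ta_i\|^2$ plus a bounded deterministic term plus
$o_P(1)$, where $G$ has an everywhere positive density. Hence every $i$ is the
unique maximizer with probability bounded away from zero for large $d$. No fixed
weighting scheme is consistent.
\end{remark}

Theorem 2.12 of \citet{T} covers two situations that Theorem \ref{thm:upper}
does not: $n=3$, and nonstationary noise of which only the function $V$ is
known. Monotonicity can be removed there too. The hypotheses of
\citet[Theorem 2.9]{T} include $q=0$, a common variance $\sigma^2$, and
$d^{-1}\sum_k\Delta_k^2\to\Delta_\infty^2\in(0,\infty)$. The proof of that
theorem gives
\begin{equation}\label{eq:Tlimit}
 t_0(i)\xrightarrow{\ P\ }\sigma^2V^2(i)+n\Delta_\infty^2H^2(i,u),
\end{equation}
where $V^2(i)=\Var\big(\sum_{j\le i}(\varepsilon_{j,k}-\bar\varepsilon_k)\big)
/(n\sigma^2)$ and $H(i,u)=\min(i,u)(n-\max(i,u))/n^2$.

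\begin{proposition}\label{prop:V}
Let $n\ge3$ and let \eqref{eq:Tlimit} hold with a known function
$V(i)=V(n-i)>0$. If $n$ is even, assume that $V(i)$ is not proportional to
$\min(i,n-i)$. Then a minimizer over $v\in\{1,\dots,m\}$ of
\[
 \min_{\alpha\in\R,\ \beta\ge0}\ \sum_{i=1}^m
 \big(t_0(i)-\alpha V^2(i)-\beta H^2(i,v)\big)^2
\]
equals $u$ with probability tending to one.
\end{proposition}

The excluded function has $V(1)=V(2)/2$. Every symmetric positive $V$ for which
$V(i)/i$ is strictly decreasing is therefore covered.

\section{Examples}\label{sec:ex}

\begin{example}[Number of factors]
Corollary \ref{cor:iff} gives the following largest values of $q$ for which
perfect estimation is possible. A dash means $n<2P+2$.
\[
\begin{array}{l|cccccccc}
 n&4&5&6&7&10&20&50&100\\\hline
 \text{(K)},\ P=1&1&2&3&4&7&17&47&97\\
 \text{(S)},\ P=1&0&1&1&2&4&13&39&85\\
 \text{(S)},\ P=2&-&-&1&2&4&12&39&85\\
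 \text{(S)},\ P=5&-&-&-&-&-&11&38&84
\end{array}
\]
For fixed $P$, not knowing the autocovariances costs $\sqrt{2n}+O(1)$ factors.
\end{example}

\begin{example}[Autoregressive noise]
Let $P=1$ and $q=0$, and let $n\ge4$ be even. Take independent Gaussian noise
panels with covariances $\sigma^2\phi^{|i-j|}$. As $\phi\downarrow-1$ we have
$V(2)\to0$ and $V(3)\to n^{-1/2}$. For $\phi$ close to $-1$ this gives
$V(2)/2<V(3)/3$, so by \eqref{eq:Tlimit} the weights $1/V$ are inconsistent for
$u=3$. All other weights are ruled out by \citet[Theorem 2.11]{T}. Theorem
\ref{thm:upper} gives perfect estimation without knowledge of $\phi$, and it
still applies if $\phi$ varies from panel to panel.
\end{example}

\section{Conclusion}\label{sec:concl}

For $n\ge2P+2$, one inequality decides whether common change points in short
panels can be estimated perfectly under strong factors and unknown stationary
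dependence. When it holds, the second moments of the differenced data identify
the change points and the number of factors.

Two limits of these results should be noted. For $r\ge1$ the distance
$\delta(W,r)$ is defined by a nonconvex problem, and we make no claim about
computing time or finite sample accuracy. The impossibility proof uses that the
levels $\mu_k$ are unrestricted, as they are in \citet{T}. Further assumptions on
the levels or the loadings may move the boundary.

\section{Proofs}\label{sec:proofs}

We use the following standard facts on semialgebraic sets; see
\citet[Section 2.8]{BCR} and \citet[Chapter 4]{vdD}.
\begin{itemize}
\item If a semialgebraic map from $S'$ onto $S$ has all fibres of dimension at
most (at least) $a$, then $\dim S'$ is at most (at least) $\dim S+a$.
\item A semialgebraic set has the same dimension as its Zariski closure.
\item The dimension of the image of a polynomial map on a Euclidean space is the
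maximal rank of its differential.
\end{itemize}
We also use that the zero set of a nonzero polynomial is a Lebesgue null set.

For $K\in\R^{m\times s}$ of rank $s$, let $\pi_K(X)=K^TXK$. This maps $\Sy$ onto
the symmetric $s\times s$ matrices, which form a space of dimension
$\binom{s+1}2$. If the column space of $G\in\R^{m\times r}$ is the orthogonal
complement of that of $K$, then
\begin{equation}\label{eq:tangent}
 \{G\dot G^T+\dot GG^T:\dot G\in\R^{m\times r}\}=\ker\pi_K,
\end{equation}
as is seen in an orthonormal basis adapted to the two column spaces. The left
side is the image of the differential of $G\mapsto GG^T$. Thus, for $r\le m$,
the set of all $GG^T$ has codimension $\binom{m-r+1}2=\binom{n-r}2$ in $\Sy$.

Call an index $v$ \emph{central} if $2v=m+1$. For $z\in\R^m\setminus\{0\}$ let
$\nu(z)=\dim\{T\in\cT:Tz=0\}$.

\begin{lemma}\label{lem:strata}
For each $\nu\ge0$ the set $\{z\ne0:\nu(z)=\nu\}$ has dimension at most $m-\nu$.
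If $v$ is not central, its intersection with $\{z_v=0\}$ has dimension at most
$m-\nu-1$.
\end{lemma}

\begin{proof}
Identify $z$ with the binary form $\sum_iz_ix^{i-1}y^{m-i}$, and let $*$
interchange $x$ and $y$. Let $\Pi_e$ be the space of real forms of degree $e$
and $\Pi_e^\pm=\{a\in\Pi_e:a^*=\pm a\}$. Then
$\dim\Pi_e^++\dim\Pi_e^-=e+1$.

The linear map $T\mapsto Tz$ acts between spaces of dimension $m$. Hence
$\nu(z)$ is also the dimension of the space of $g\in\R^m$ with $g^TTz=0$ for all
$T\in\cT$. Comparing coefficients shows that this condition is equivalent to
$gz^*+g^*z=0$.

Let $a$ be a greatest common divisor of $z$ and $z^*$, and let $e$ be its
degree. Then $a^*=\varsigma a$ for a sign $\varsigma$, and $z=ah$ with $h$ and
$h^*$ coprime. The equation becomes $\varsigma gh^*+g^*h=0$. It forces $h$ to
divide $g$, and its solutions are exactly $g=bh$ with
$b\in\Pi_e^{-\varsigma}$. Therefore $\nu(z)=\dim\Pi_e^{-\varsigma}$.

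The set in the lemma is thus covered by the images of finitely many
multiplication maps
\[
 (\Pi_e^\varsigma\setminus\{0\})\times(\Pi_{m-1-e}\setminus\{0\})\to\Pi_{m-1},
 \qquad \dim\Pi_e^\varsigma=e+1-\nu\ge1 .
\]
Each domain has dimension $m+1-\nu$. Each nonempty fibre has dimension at least
one, because $(ta)(h/t)=ah$. This proves the first claim.

For the second claim it suffices to show that the bilinear form
$(a,h)\mapsto(ah)_v$ is not identically zero. Write $v-1=i+j$ with $0\le i\le e$
and $0\le j\le m-1-e$. Take $a=x^iy^{e-i}+\varsigma x^{e-i}y^i$ and
$h=x^jy^{m-1-e-j}$. Then $(ah)_v\ne0$ unless $\varsigma=-1$ and $2i=e$. In that
case $e\ge2$, since $\Pi_0^-=\{0\}$, and $e<m-1$, since $v$ is not central. We
may then replace $(i,j)$ by one of $(i+1,j-1)$ and $(i-1,j+1)$.
\end{proof}

\begin{proposition}\label{prop:maxrank}
Let $W\subseteq\{1,\dots,m\}$, $p=|W|$, $p+2\le s\le m$ and $N\in\Sy$. If
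$s=p+2<m$, assume that $W$ contains an index that is not central. Then there is
$K\in\R^{m\times s}$ of rank $s$ such that the restriction of $\pi_K$ to
$\cT+\Sy_W+\R N$ is injective or surjective.
\end{proposition}

\begin{proof}
The case $s=m$ is trivial, so let $s<m$. Put $c=s-p\ge2$ and
\[
 L=\{z\in\R^m:z_i=0\text{ for all }i\in W\}.
\]
Then $\dim L=m-p$ and $\Sy_W=\{X\in\Sy:XL=0\}$. Let $\iota=1$ if $W$ contains an
index that is not central, and $\iota=0$ otherwise. Choose a subspace
$\cX\subseteq\cT+\R N$ with $\cX\oplus\Sy_W=\cT+\Sy_W+\R N$. Note that
$\cX\cap\cT$ has codimension at most one in $\cX$.

Let $\cK$ be the set of matrices $K=(K_0,K_1)$ such that $K_0$ consists of $c$
independent columns in $L$, and the $p$ columns of $K_1$ span a complement of
$L$. It is open and dense in $L^c\times\R^{m\times p}$. For $K\in\cK$, the map
$\pi_K$ sends $\Sy_W$ bijectively onto the symmetric matrices supported on the
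lower right $p\times p$ block. It therefore suffices to find $K\in\cK$ such that
\[
 \Phi_K(X)=(K_0^TXK_0,\ K_0^TXK_1),\qquad X\in\cX,
\]
is injective or is onto all pairs of a symmetric $c\times c$ matrix and a
$c\times p$ matrix.

\emph{Step 1: a submersion.} Fix $X\in\Sy$. Suppose that $K'\in L^k$, that
$\rank XK'=k$, that $K_1$ spans a complement of $L$, and that the map
\begin{equation}\label{eq:subm}
 (K',K_1)\mapsto(K'^TXK',\ K'^TXK_1)
\end{equation}
vanishes at this point. The matrix $K'^TX$ maps $\R^m$ onto $\R^k$ and
annihilates $K_1$, so it maps $L$ onto $\R^k$. Hence $K'^TX\dot K'$, with
$\dot K'\in L^k$, is an arbitrary $k\times k$ matrix, and $K'^TX\dot K_1$ is an
arbitrary $k\times p$ matrix. It follows that the differential of
\eqref{eq:subm} is surjective at this point. Moreover, $K'^T$ maps $XL$ onto
$\R^k$ and annihilates the $k$ independent columns of $XK'$. Thus
$\dim XL\ge2k$.

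\emph{Step 2: matrices of small rank on $L$.} Let
$\cX_R=\{X\in\cX:\|X\|=1,\ \dim XL=R\}$. We claim that
\begin{equation}\label{eq:XR}
 \dim\cX_R\le R+p-\iota\qquad\text{for }R<m-p .
\end{equation}
Consider the pairs $(X,z)$ with $X\in\cX$, $\|X\|=1$, $z\in L\setminus\{0\}$ and
$Xz=0$. For given $z$, the possible $X$ form the unit sphere of a space of
dimension at most $\nu(z)+1$. By Lemma \ref{lem:strata} the set of pairs has
dimension at most $\max_\nu\{(m-\nu-\iota)+\nu\}=m-\iota$. For given
$X\in\cX_R$, the possible $z$ form a nonempty set of dimension $m-p-R$. This
gives \eqref{eq:XR}.

\emph{Step 3: generic kernels.} Call $K\in\cK$ \emph{bad} if some nonzero
$X\in\ker\Phi_K$ has $k:=\rank XK_0<c$. We show that the bad set has positive
codimension in $\cK$.

First let $k=0$. Choose $i\notin W$ that maximizes $\max(i-1,m-i)$. Column $i$
of a Toeplitz matrix contains every lag that occurs in any column outside $W$.
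So $T\in\cT$ and $Te_i=0$ imply $T\in\Sy_W$. Consequently
$\{X\in\cX:Xe_i=0\}$ meets $\cT$ only in $0$ and has dimension at most one. If
this space has a generator, the generator is not in $\Sy_W$ and hence does not
annihilate some $z\in L$. Thus $X\mapsto XK_0$ is injective on $\cX$ for some
$K_0\in L^c$, namely one with columns $e_i$ and $z$. It is then injective for all
$K_0$ outside a proper algebraic subset of $L^c$.

Now let $1\le k<c$ and $j=c-k$. Since $X$ annihilates a nonzero vector in $L$, we
may assume $X\in\cX_R$ with $R<m-p$. Up to finitely many permutations of
columns, $K_0=(K',K'')$, where $K'$ has $k$ columns and $\rank XK'=k$. Fix $X$.
By Step 1, $R\ge2k$ and $(K',K_1)$ lies in a set of codimension
$\binom{k+1}2+kp$. Given $K'$, each of the $j$ columns of $K''$ is mapped by $X$
into the column space of $XK'$. This restricts it to a subspace of codimension
$R-k$ in $L$. Now let $X$ vary and use \eqref{eq:XR}. The bad matrices $K$
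belonging to $(k,R)$ have codimension at least
\[
 \binom{k+1}2+kp+j(R-k)-(R+p-\iota)
 =\binom k2+(k-1)p+(j-1)(R-k)+\iota .
\]
Since $R>k$, this is positive unless $k=j=1$ and $\iota=0$. That case has $c=2$
and is excluded by hypothesis.

\emph{Step 4: maximal rank.} We finish with a first order argument of the type
used in Terracini's lemma. The rank of $\Phi_K$ is maximal on a nonempty open
subset of $\cK$. Pick a point $K$ of this subset that is not bad, and suppose
that $\Phi_K(X)=0$ for some nonzero $X\in\cX$.

For every direction $\dot K$, the derivative
$\lim_{t\to0}t^{-1}\Phi_{K+t\dot K}(X)$ lies in the image of $\Phi_K$. To see
this, choose $X_1,\dots,X_l$ whose images form a basis of that image. If the
derivative lay outside it, the vectors $\Phi_{K+t\dot K}(X_i)$ and
$t^{-1}\Phi_{K+t\dot K}(X)$ would be independent for small $t\ne0$, contrary to
maximality.

Since $K$ is not bad, $\rank XK_0=c$. Step 1 with $K'=K_0$ shows that these
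derivatives fill the whole target space. Hence $\Phi_K$ is surjective.
\end{proof}

\begin{lemma}\label{lem:inj}
Let $(|W|,r)$ be admissible, $s=m-r$ and $N\in\Sy\setminus\cL_W$. Then $\pi_K$
is injective on $\cL_W+\R N$ for some $K\in\R^{m\times s}$ of rank $s$.
\end{lemma}

\begin{proof}
Put $p=|W|$. Admissibility reads $\binom{s+1}2>\kappa+\binom{p+1}2$, and it
implies $s\ge\max(2,p+1)$.

In case (S) we even have $s\ge p+2$, because $\binom{s+1}2-\binom s2=s\le m$.
Suppose that $s=p+2$. Then admissibility gives $m\le2p+2$. If in addition $W$
has no noncentral index, then $p=0$, or $p=1$ and $m$ is odd, and in both cases
$s=m$. Thus Proposition \ref{prop:maxrank} always applies. As
$\dim(\cL_W+\R N)\le\binom{s+1}2$, surjectivity implies injectivity.

In case (K), let $L$ be as above. There is $z\in L$ such that $Nz$ is not a
multiple of $\Omega z$. Otherwise every nonzero vector of $L$ would be an
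eigenvector of $\Omega^{-1}N$, so that $(N-\alpha\Omega)L=0$ for a single
$\alpha$, and $N\in\cL_W$. Put $N'=N-(z^TNz/z^T\Omega z)\Omega$. Then
$z^TN'z=0$ and $N'z\ne0$. Choose $g$ with $g^TN'z\ne0$, and with $g\notin L$ if
$p\ge1$. Since $s\ge\max(2,p+1)$, some $s$-dimensional subspace contains $z$ and
$g$ and spans $\R^m$ together with $L$. Let the columns of $K$ be a basis of it.

Suppose that $X=\alpha\Omega+\beta N'+S$, with $S\in\Sy_W$, satisfies
$\pi_K(X)=0$. Then $z^TXz=0$ gives $\alpha=0$, and $g^TXz=0$ gives $\beta=0$.
Finally $S=0$, because the rows of $K$ indexed by $W$ are independent.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $(|W|,r)$ be admissible, and let $I$ be the ideal of real polynomials on
$\Sy$ that vanish on $\cM=\cM(W,r)$.
\begin{enumerate}
\item If $q>r$, there is a homogeneous $\varphi\in I$ such that
$G\mapsto\varphi(GG^T)$ is not identically zero on $\R^{m\times q}$.
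\item If $N\notin\cL_W$, there is a homogeneous $\varphi\in I$ such that
$G\mapsto(\partial_N\varphi)(GG^T)$ is not identically zero on
$\R^{m\times r}$. Here $\partial_N$ is the derivative in direction $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $\cM$ is invariant under positive scalars, so $I$ contains the
homogeneous components of its elements. We may therefore ignore the requirement
of homogeneity. The ideal $I$ is also invariant under translations by $\cL_W$.
By \eqref{eq:tangent} and admissibility,
\begin{equation}\label{eq:dimM}
 \dim\cM\le\dim\cL_W+\dim\Sy-\binom{n-r}2<\dim\Sy ,
\end{equation}
and hence $I\ne\{0\}$.

Suppose that part 1 fails. By translation invariance every $\varphi\in I$
vanishes on $\cM(W,r+1)$. Hence $\varphi(\,\cdot+zz^T)\in I$ for all
$\varphi\in I$ and $z\in\R^m$. Iterating, every $\varphi\in I$ vanishes on all
positive semidefinite matrices. This gives $I=\{0\}$, a contradiction.

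Suppose that part 2 fails. By translation invariance,
$\partial_NI\subseteq I$. By Taylor's formula every $\varphi\in I$ then vanishes
on $\cM+\R N$. This set thus lies in the Zariski closure of $\cM$, and its
dimension is at most $\dim\cM$. Take $K$ from Lemma \ref{lem:inj} and $G$ as in
\eqref{eq:tangent}. At $(0,G)$, the map $(X,G)\mapsto X+GG^T$ on
$(\cL_W+\R N)\times\R^{m\times r}$ has a differential of rank
\[
 \dim\cL_W+1+\dim\Sy-\binom{n-r}2 .
\]
The image of this map is $\cM+\R N$, which contradicts \eqref{eq:dimM}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $E=(e_{u_1},\dots,e_{u_P})$, $J=(E,DF)$ and
$\xi_k=D\varepsilon_{\bullet,k}$. Then $Z_k=J\theta_k+\xi_k+\gamma_kD\zeta$. By
\eqref{eq:rate} and Chebyshev's inequality,
\[
 \frac1d\sum_k\xi_k\xi_k^T=C_d+O_P(\rho_d),\qquad
 \frac1d\sum_k\theta_k\xi_k^T=O_P(\rho_d).
\]
Since $J$ and $\zeta$ do not depend on $d$, the Cauchy--Schwarz inequality shows
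that the terms of $\hat A$ containing $\gamma_k$ are $O_P(\rho_d)$. Hence
$\hat A=C_d+JM_dJ^T+O_P(\rho_d)$. Put $\Gamma_d=d^{-1}\sum_k\Delta_k\lambda_k^T$
and
\[
 B_d=E\Big(\frac1d\sum_k\Delta_k\Delta_k^T
 -\Gamma_d\Lambda_d^{-1}\Gamma_d^T\Big)E^T,\qquad
 G_d=(DF+E\Gamma_d\Lambda_d^{-1})\Lambda_d^{1/2}.
\]
Completing the square yields
\begin{equation}\label{eq:expansion}
 \hat A=C_d+B_d+G_dG_d^T+O_P(\rho_d).
\end{equation}
The matrices $B_d\in\Sy_U$ are deterministic and bounded, and
$(B_d)_{uu}\ge b_d$ for $u\in U$. As $C_d\in\cC$, we obtain for all $(W,r)$
\begin{equation}\label{eq:delta0}
 \delta(W,r)=\delta_d^0(W,r)+O_P(\rho_d),\qquad
 \delta_d^0(W,r):=\dist\big(B_d+G_dG_d^T,\cM(W,r)\big).
\end{equation}
In particular $\delta(U,q)=O_P(\rho_d)$.

It suffices to prove that every subsequence has a further subsequence along
which the assertions hold. We may thus assume that $M_d$ converges. Then
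$B_d\to B$, and $G_d\to G$ pointwise. The limit $G$ is the image of $F$ under a
surjective affine map, so it has a density. Every fixed nonzero polynomial is
therefore almost surely nonzero at $G$. For $q=0$ such a polynomial is a nonzero
constant, and the statement is trivial. Polynomials are Lipschitz on bounded
sets and $0\in\cM(W,r)$. Hence any polynomial $\varphi$ that vanishes on
$\cM(W,r)$ satisfies, on each bounded set,
\begin{equation}\label{eq:lip}
 |\varphi(A)|\le\mathrm{const}\cdot\dist(A,\cM(W,r)).
\end{equation}

\emph{Too few factors.} Let $r<q$ and let $(|W|,r)$ be admissible. Take
$\varphi$ from part 1 of Lemma \ref{lem:poly}. As a polynomial in $G$, the
expression $\varphi(B+GG^T)$ has the nonzero leading homogeneous part
$\varphi(GG^T)$. It is therefore almost surely nonzero. By \eqref{eq:lip},
$\liminf\delta_d^0(W,r)>0$ almost surely. There are finitely many pairs $(W,r)$,
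while $\tau_d\to0$ and $\Prob(\delta(U,q)\le\tau_d)\to1$. Part 1 follows.

\emph{Wrong change points.} Let $|W|\le P$ and $W\ne U$. Then $(|W|,q)$ is
admissible. There is $u\in U\setminus W$, and since $2P<m$ there is
$v\notin U\cup W$. Put $\omega=1$ in case (S) and
$\omega=\Omega_{uu}/\Omega_{vv}$ in case (K). The functional
$X\mapsto X_{uu}-\omega X_{vv}$ vanishes on $\cL_W$ and is at least $b_d$ at
$B_d$. In parts 2 and 3 we have $b_d>0$ for large $d$. The component of $B_d$
orthogonal to $\cL_W$ can thus be written as $t_dN_d$, where
\[
 \|N_d\|=1,\qquad t_d\ge(1+\omega^2)^{-1/2}\,b_d>0 .
\]
Pass to a subsequence along which $t_d\to t\ge0$ and $N_d\to N$. Then
$N\notin\cL_W$. Take $\varphi$ from part 2 of Lemma \ref{lem:poly}, with $r=q$.
Since $\varphi(G_dG_d^T)=0$, Taylor's formula gives
\[
 \frac{\varphi(t_dN_d+G_dG_d^T)}{t_d}\ \longrightarrow\
 (\partial_N\varphi)(GG^T)
 +\sum_{l\ge2}\frac{t^{l-1}}{l!}(\partial_N^l\varphi)(GG^T).
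\]
The first term on the right is a nonzero homogeneous polynomial in $G$, and the
others have smaller degree. So the limit is almost surely nonzero. The set
$\cM(W,q)$ is invariant under translations by $\cL_W$, and \eqref{eq:lip} gives
\[
 \liminf\ \delta_d^0(W,q)/b_d>0\qquad\text{almost surely}.
\]
One subsequence serves for all of the finitely many $W$. By \eqref{eq:delta0},
$\delta(W,q)/\tau_d\to\infty$ in probability if $b_d/\tau_d\to\infty$, and
$\delta(W,q)/\rho_d\to\infty$ in probability if $b_d/\rho_d\to\infty$. Together
with $\delta(U,q)=O_P(\rho_d)$ and part 1, this proves parts 2 and 3.
\end{proof}

For the converse we need two sets of change points that produce a common open
set of covariance matrices. Let $C_0=DD^T$ in case (S) and $C_0=\Omega$ in case
(K). The map $\Sigma\mapsto D\Sigma D^T$ sends the $n$-dimensional space of
symmetric $n\times n$ Toeplitz matrices onto $\cT$, because its kernel consists
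of the constant matrices. In both cases there is therefore a bounded open
neighbourhood $\mathcal N$ of $C_0$ in $\cC$ such that each $C\in\mathcal N$
equals $D\Sigma(C)D^T$. Here $\Sigma(C)$ is positive definite and affine in $C$.
It is Toeplitz in case (S) and a multiple of $\Sigma_0$ in case (K). Define
\[
 \Psi_W:\mathcal N\times\Sy_W\times\R^{m\times q}\to\Sy,\qquad
 \Psi_W(C,B,G)=C+B+GG^T .
\]

\begin{lemma}\label{lem:overlap}
Under the hypotheses of Theorem \ref{thm:lower} there are two distinct sets
$U,U'$ of size $P$ and a matrix $A_*\in\Sy$ with the following property. For
each $W\in\{U,U'\}$, the matrix $A_*$ is the image under $\Psi_W$ of a point
$(C,B,G)$ with $B\in\Sy_W^+$ at which the differential of $\Psi_W$ is
surjective.
\end{lemma}

\begin{proof}
Let $W_0=\{2,\dots,P\}$, which is empty if $P=1$, and let $U_a=W_0\cup\{a\}$ for
$a\in\{1,m-1,m\}$. Since $m\ge P+2$, these are three distinct sets of size $P$.
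None of them contains both $1$ and $m$. Put $s=\max(m-q,0)$, so that
$\binom{s+1}2\le\kappa+\binom{P+1}2$.

We first show that $\pi_K$ is surjective on $\cL_{U_a}$ for some $K$.
\begin{itemize}
\item If $s\le P$, take $s$ of the vectors $e_i$, $i\in U_a$, as columns. In case
(K) we always have $s\le P$.
\item If $s=P+1$, take the $e_i$ with $i\in U_a$ and one $e_i$ with
$i\in\{1,m\}\setminus U_a$. This works because the first row, or the last row,
of a matrix in $\cT$ can be prescribed freely.
\item If $s\ge P+2$, apply Proposition \ref{prop:maxrank} with $N=0$. The index
$a$ is not central unless $m=3$, and then $s=m$. A matrix in $\cT$ whose first
or last row vanishes is zero, so $\cT\cap\Sy_{U_a}=\{0\}$. Thus
$\dim\cL_{U_a}\ge\binom{s+1}2$, and injectivity implies surjectivity.
\end{itemize}
Surjectivity then holds for all $K$ outside a proper algebraic set, so one $K$
of rank $s$ serves for all three $a$. Choose $G_0\in\R^{m\times q}$ whose columns
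span the orthogonal complement of those of $K$. Put $\cZ=\cC+\ker\pi_K$, where
$\ker\pi_K=\Sy$ if $s=0$. Then $\cZ+\Sy_{U_a}=\Sy$. By \eqref{eq:tangent}, each
$\Psi_{U_a}$ has a surjective differential at $\vartheta_0=(C_0,0,G_0)$.

The sets $O_a=\cZ+\Sy_{U_a}^+$ are open convex cones. We claim that two of them
meet. A matrix in $\cZ^\perp$ is determined by its $U_a\times U_a$ block, so at
most one $Q^a\in\cZ^\perp$ agrees with $e_ae_a^T$ on this block. Suppose that
$O_a\cap O_b=\emptyset$. Separation gives a nonzero $Q\in\cZ^\perp$ whose
$U_a$-block is positive semidefinite and whose $U_b$-block is negative
semidefinite. Its $W_0$-block must vanish. By semidefiniteness, $Q_{aa}$ and
$Q_{bb}$ are the only possible nonzero entries of the two blocks. Neither block
vanishes, so $Q_{aa}>0>Q_{bb}$. Thus $Q^a$ and $Q^b$ exist and are negative
multiples of each other. This cannot hold for all three pairs, which proves the
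claim.

Take $\dot A\in O_a\cap O_b$ with $a\ne b$, and put $U=U_a$ and $U'=U_b$. For
$W\in\{U,U'\}$, the differential of $\Psi_W$ at $\vartheta_0$ maps some direction
$(\dot C,\dot B,\dot G)$ with $\dot B\in\Sy_W^+$ to $\dot A$. By the submersion
theorem there is a smooth curve $\vartheta(t)$ that starts at $\vartheta_0$ in
this direction and satisfies
\[
 \Psi_W(\vartheta(t))=C_0+G_0G_0^T+t\dot A .
\]
For small $t>0$ its second component $t\dot B+O(t^2)$ lies in $\Sy_W^+$, and the
differential is still surjective. Let $A_*$ be the right side for one such $t$
that serves both sets.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $U$ and $U'$ from Lemma \ref{lem:overlap}. For $W\in\{U,U'\}$ we define a
prior on models with change point set $W$. Draw $C$ uniformly from $\mathcal N$
and, independently, $B$ from a continuous positive density on $\Sy_W^+$. Given
$B$, draw independently for $k\ge1$
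\[
 \Delta_k\sim N(0,B_{W,W}),\qquad \lambda_k\sim N(0,I_q),\qquad
 \mu_k\sim N(0,4^k\varpi^2),
\]
where $\varpi>0$ is chosen below. Put $\gamma_k=0$. Given these parameters, the
noise panels are i.i.d.\ $N(0,\Sigma(C))$ and $F$ is an independent standard
Gaussian matrix. By the strong law of large numbers, almost every draw is a
model that satisfies Assumptions \ref{ass:noise} and \ref{ass:factors}, with
$\rho_d=d^{-1/2}$ and $b_d\to\min_{u\in W}B_{uu}>0$.

Under the resulting mixture, and given $(C,B,F)$, the vectors $Z_k$ are i.i.d.\
$N(0,A)$ with $A=\Psi_W(C,B,DF)$. The triple $(C,B,DF)$ has a continuous positive
density near the point provided by Lemma \ref{lem:overlap}. There, $\Psi_W$ is a
coordinate projection in suitable local coordinates. For both choices of $W$ the
law of $A$ thus dominates a positive multiple of Lebesgue measure on a ball
around $A_*$. Hence the two laws of $(Z_1,\dots,Z_d)$ have total variation
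distance at most $1-\eta$, where $\eta>0$ depends neither on $d$ nor on $\varpi$.

The data are equivalent to the $Z_k$ together with $Y_{1,k}=\mu_k+R_k$, where
$R_k=\varepsilon_{1,k}+\lambda_k^Tf_1$ and $\mathbb E|R_k|\le c_0$ for a constant
$c_0$. The distance between $N(x,4^k\varpi^2)$ and $N(0,4^k\varpi^2)$ is at most
$|x|/(2^k\varpi)$. Condition on everything except the levels and sum over $k$.
This shows that the law of $(Z_k,Y_{1,k})_{k\le d}$ is within $c_0/\varpi$ of the
law of $(Z_k,\mu_k)_{k\le d}$. The levels are independent of the $Z_k$ and have
the same law under both mixtures. For $\varpi=4c_0/\eta$, the two laws of the
data therefore have distance at most $1-\eta/2$, for every $d$.

It follows that the two prior averages of the error probability of any estimate
add up to at least $\eta/2$. For a perfect sequence both averages would tend to
zero, by dominated convergence.
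\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rate}]
Let $\mu_k=0$, and let $F$ be standard Gaussian and independent of the noise.
Draw independent $\lambda_k\sim N(0,I_q)$ and $g_k\sim N(0,I_P)$, and put
$\Delta_k=a^{1/2}d^{-1/4}g_k$. Almost surely Assumption \ref{ass:factors} holds
and $\sqrt d\,b_d\to a$. Given $F$ and the loadings, the vectors
$Y_{\bullet,k}-F\lambda_k$ are i.i.d.\ centered Gaussian with covariance
\[
 \Sigma+ad^{-1/2}\sum_{u\in U}\chi_u\chi_u^T .
\]
For two different sets $U$, the Kullback--Leibler divergence is $O(d^{-1})$ per
panel. The divergence between the two mixture laws of the data is thus bounded
by a constant $c_1$. By the Bretagnolle--Huber inequality, the two averaged
error probabilities add up to at least $e^{-c_1}/2$. Dominated convergence
completes the proof as above.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:V}]
The cones $\{\alpha V^2+\beta H^2(\cdot,v):\alpha\in\R,\ \beta\ge0\}$ are closed,
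and the limit in \eqref{eq:Tlimit} lies in the cone with $v=u$. It suffices to
show that it lies in no other. Otherwise
\[
 aH^2(\cdot,u)-\beta H^2(\cdot,v)=\alpha V^2
\]
for some $v\ne u$, $a>0$, $\beta\ge0$ and $\alpha\in\R$. The matrix $(H(i,j))$ is
the covariance matrix of a Brownian bridge at distinct interior points, so it is
positive definite. By Schur's product theorem so is $(H^2(i,j))$, and its columns
are independent. Replace $i$ by $n-i$ and subtract, using $H(n-i,u)=H(i,n-u)$
and the symmetry of $V$. This gives
\[
 a(e_u-e_{n-u})=\beta(e_v-e_{n-v}).
\]
Coordinate $u$ of the right side is nonpositive, which forces $u=n/2$. Then
$v\ne n/2$, and so $\beta=0$. Hence $V$ is proportional to
$H(i,n/2)=\min(i,n-i)/(2n)$, which was excluded.
\end{proof}

\end{document}
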